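# Minimum Age in Networks of Half-Duplex Gateways with Random Transmission Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ sensors whose updates reach $k$ monitors through $m$ gateways. A gateway may poll any sensor, or send everything it holds to any other gateway or any monitor. Each node takes part in one transmission at a time, and disjoint pairs may transmit concurrently. Transmission times are independent and positive, with one fixed finite-variance distribution for each of the three kinds of link.

For $k\le m$ and $nk\to\infty$, we determine the minimum average age over all causal policies up to a factor $1+o(1)$. It equals
$$\frac{n\mu_1}{2m}+\sup_{p\ge1}\frac{(p-1)\ln n+\ln k}{\theta_p}.$$
Here $\mu_1$ is the mean polling time, $X$ is the transmission time between gateways, and $\theta_p$ solves $E[e^{-\theta_pX}]=\|A\|_{p\to p}^{-p}$ for $A=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. With one monitor and $m\ge n$, any randomness in $X$ lowers the leading constant at a fixed mean and makes every aggregation tree suboptimal. For exponential $X$ of unit mean, the minimum is then about $0.63\ln n$, while trees need about $1.44\ln n$ or more.

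## I. Introduction

A gateway lets many sensors share one transmission to a monitor. Its limitation is that it does one thing at a time: while it forwards, it cannot collect. Banik, Kaul and Sujit [1] analyzed this conflict for one gateway with random transmission times. For identical sensors, they found the best polling order among policies that forward after every $s$ polls, and argued that $s$ should grow as $\sqrt n$. The resulting age is still linear in the number $n$ of sensors. A large deployment therefore needs many gateways, and these must merge their data while facing the same conflict.

In this work we ask how fresh any arrangement of such gateways can keep the monitors. We optimize over the assignment of sensors, the routes, the replication of data and all causal schedules. Assuming that disjoint pairs can transmit concurrently, and that there are at least as many gateways as monitors, we find the minimum age with its exact leading constant. It is the sum of a polling term, which depends only on a mean, and a logarithmic merging term, which depends on the whole distribution of the transmission time between gateways.

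The natural extension of [1] is a tree of gateways. With one monitor and plentiful gateways, we show that trees lose a constant factor whenever the time between gateways is random. Our policy keeps many copies of each partial aggregate and continues with those whose transmissions end early. It uses the same gateways both to merge data and to make new copies, and an $\ell_p$ operator norm gives the best exchange rate between these two uses.

Several works have studied how age scales with network size; see the survey [2]. Hierarchical cooperation with aggregated packets gives achievable scaling laws for source–destination pairs in [3]. Poisson gossip from one source gives logarithmic version age on the complete graph in [4]. These works analyze particular schemes. Non-clairvoyant algorithms for a single reduction under uncertain communication times are compared in [5].

The closest results concern one-shot, one-way gossip with unit transmission times. There, $n$ nodes need $(1+o(1))\log_\varphi n$ rounds to share all their messages, where $\varphi$ is the golden ratio [6]–[9]. Our formula gives this constant when $X\equiv1$ and $k=n$. Our converse combines the Euclidean matrix-norm argument of that literature, extended to all $\ell_p$ norms, with exponential discounting as in the first-birth problem for branching processes [10]. Our policy uses tensor powers of $A$, the wiring familiar from polar codes [11], inside a delta network [12]. Its pollers use the fixed batches of [1]. We know of no earlier determination of the optimal constant for many sources under random transmission times.

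Section II gives the model and Section III the results. Section IV describes the policy, and Section V evaluates the formula. Proofs are in the appendices.

## II. Problem Formulation

There are $n$ sensors, $m$ gateways and $k$ monitors. Three kinds of transmission are allowed, between any nodes of the stated kinds.

- A sensor transmits to a gateway, which we call a *poll*. The update is stamped with the starting time. The duration is distributed as $X_1$.
- A gateway transmits to another gateway. The duration is distributed as $X$.
- A gateway transmits to a monitor. The duration is distributed as $X_0$.

As in [1], a gateway's packet carries the freshest update it holds from every sensor, and the duration does not depend on the contents. The receiver keeps the fresher update for each sensor. A transmission occupies both of its endpoints until it ends and cannot be interrupted. Transmissions with disjoint endpoints may overlap. For $m=k=1$ this is the homogeneous model of [1], with idling permitted.

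Throughout, $X_1$, $X$ and $X_0$ are almost surely positive and have finite second moments. Their distributions do not vary with $n,m,k$. Let $\mu=E[X]$ and $\mu_1=E[X_1]$.

A policy may be centralized and randomized, but it must be causal. Number the transmissions in the order in which they start. Let $\mathcal H_j$ consist of the policy's randomness and the durations of the first $j-1$ transmissions. The starting time and endpoints of transmission $j$ are determined by $\mathcal H_j$. Given $\mathcal H_j$, its duration has the distribution of its kind.

Almost surely, finitely many transmissions start in any bounded interval. Indeed, each occupies one of finitely many gateways, and each lasts at least some fixed positive time with conditional probability at least $1/2$.

All nodes begin with updates stamped $0$. Let $\Delta_{ij}(t)$ be the age of sensor $i$ at monitor $j$, and let $\Delta(t)$ be this age for an independent, uniformly chosen pair $(i,j)$. The age of information (AoI) of a policy $\pi$ and its optimal value are
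$$\overline\Delta^{\pi}=\limsup_{T\to\infty}\frac1T\int_0^TE[\Delta(t)]\,dt,\qquad \overline\Delta^{*}(n,m,k)=\inf_\pi\overline\Delta^{\pi}.$$

## III. Minimum Age of the Network

Suppose a gateway with recent updates from $a$ sensors transmits to one with recent updates from $b$ sensors. Afterwards the two counts are at most $a$ and $a+b$. This suggests defining, for $p\ge1$,
$$M_p=\|A\|_{p\to p}^p=\max_{a,b\ge0,\ a+b>0}\frac{a^p+(a+b)^p}{a^p+b^p}.\tag{1}$$
We have $M_p\ge M_1=2$. Let $\theta_p>0$ be the unique solution of
$$M_p\,E[e^{-\theta_pX}]=1.\tag{2}$$
For $x,y\ge0$ put
$$\lambda(x,y)=\sup_{p\ge1}\frac{(p-1)x+y}{\theta_p},\qquad\Lambda(n,k)=\lambda(\ln n,\ln k).$$

Taking $(a,b)=(\varphi,1)$ in (1) gives $M_p\ge\varphi^p$. By Jensen's inequality,
$$\mu\theta_p\ge\ln M_p\ge p\ln\varphi.\tag{3}$$
Consequently,
$$\frac{x+y}{\theta_2}\le\lambda(x,y)\le\frac{\mu\max(x,y)}{\ln\varphi}.\tag{4}$$
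The function $\lambda$ is nondecreasing, positively homogeneous and subadditive. By (4) it is also Lipschitz.

**Theorem 1.** *Let $n,m,k$ vary in any way such that $k\le m$ and $nk\to\infty$. Then*
$$\overline\Delta^{*}(n,m,k)=(1+o(1))\left(\frac{n\mu_1}{2m}+\Lambda(n,k)\right).$$

When all links are alike, the merging term is also a lower bound for finite networks, up to a universal additive loss.

**Theorem 2.** *If $X_1$, $X$ and $X_0$ have the same distribution, then for all $n,m,k$,*
$$\overline\Delta^{*}(n,m,k)\ge\Lambda(n,k)-10\mu.$$

For $k=1$, a *tree policy* is one in which every node transmits only to its parent in a fixed tree rooted at the monitor. The tree and the causal schedule are otherwise arbitrary.

**Theorem 3.** *Let $k=1$ and $n\to\infty$. Uniformly in $m$, every tree policy has AoI at least $(1-o(1))\mu\log_2n$. If $X$ is not constant, then $\lambda(1,0)<\mu/\ln2$. In that case, if $m\ln n/n\to\infty$, tree policies are suboptimal by a factor bounded away from one.*

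The lower bounds come from the following estimate on the distribution of age. Write $T_p=((p-1)\ln n+\ln k)/\theta_p$.

**Lemma 1.** *For each $p\ge1$ there is a constant $\Gamma_p$, depending only on $p$ and the three distributions, such that every policy satisfies*
$$\Pr[\Delta(t)\le T]\le\Gamma_p\exp\left(-\frac{\theta_p(T_p-T)}{p+1}\right),\qquad0\le T<t.$$
*If the three distributions coincide, one may take $\Gamma_p=2$.*

## IV. Poll, Mix, Then Send to Monitors

### A. Mixers

A *bundle* is a set of $K$ gateways. An $(N,R,\sigma)$-*mixer* is a procedure, defined for all large $K$, with the following properties. The constants $C,c>0$ do not depend on $K$.

- It owns at most $CK$ gateways. A run begins at a time $t_0$ when these are idle, and takes $N$ disjoint idle input bundles. If an input bundle is absent, spare gateways of the mixer play its part.
- A run has at most $CK$ potential transmissions, and launches transmissions only during $[t_0,t_0+\sigma)$. Each input gateway is used only once, as a sender at time $t_0$.
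- The run *succeeds* on an event that depends only on the durations and has probability at least $1-Ce^{-cK}$. It then names $R$ disjoint output bundles of its own gateways, all idle at $t_0+\sigma$. Every output gateway has been reached, by a time-ordered chain of transmissions, from some member of each input bundle.

Thus a successful run passes anything known throughout one input bundle to all members of all output bundles.

**Lemma 2.** *If $x,y\ge0$ and $z>\lambda(x,y)$, there is an $(N,R,\sigma)$-mixer with $\sigma>0$, $\ln N\ge x\sigma/z$ and $\ln R\ge y\sigma/z$.*

We describe the mixer here and analyze it in Appendix B. Let $S_L$ be a sum of $L$ independent copies of $X$. A *design* is a tuple $D=(l_0,l_1,l_2,\tau)$ of three nonnegative integers and a real $\tau\ge0$ such that $\chi=\Pr[S_L\le\tau]>0$, where $L=l_0+l_1+l_2$. Put
$$N_D=\binom{l_1+l_2}{l_1},\qquad R_D=\binom{l_0+l_1}{l_1}\chi.$$
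For a suitably large design, the mixer has parameters
$$N=\left\lfloor\frac{N_D}{10L}\right\rfloor,\qquad R=\left\lfloor\frac{R_D}{640L}\right\rfloor,\qquad\sigma=\tau+2\mu.\tag{5}$$

Call the subsets of $\{1,\dots,L\}$ *vertices*. Those of size $l_2$ are *entries*, and those of size $l_1+l_2$ are *exits*. Let their numbers be $V_{\rm in}$ and $V_{\rm out}$. Color the entries with $N$ colors so that every exit contains an entry of each color, and no color is used more than $2V_{\rm in}/N$ times. Let $K'=\lfloor KN/(8V_{\rm in})\rfloor$. A run proceeds as follows.

1. At $t_0$, each input gateway transmits to a distinct gateway of the mixer. If fewer than $K/4$ transmissions from some bundle have ended by $t_0+2\mu$, the run stops and fails.
2. At $t_0+2\mu$, the vertices receive disjoint *pools* of $K'$ gateways. An entry of color $i$ receives gateways that have heard from bundle $i$. Other vertices receive unused gateways. All pool members have now finished step $0$.
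3. For $h=1,\dots,L$ and each vertex $U\not\ni h$, the $g$th gateway of pool $U$ to finish step $h-1$ transmits to the $g$th gateway of pool $U\cup\{h\}$ to finish step $h-1$. The transmission starts as soon as both are available. When it ends, both have finished step $h$. Ties are broken by index.
4. From $t_0+\sigma$ on, nothing is launched. The run succeeds if the exit pools contain at least $RK$ gateways that have finished step $L$. The output bundles are formed from these.

Pairing in order of completion lets early finishers continue without waiting for the others.

### B. The Network and Its Timetable

We give the policy for $m\to\infty$. The simpler case of bounded $m$ is treated in Appendix C. Fix $\varepsilon\in(0,1/2)$ and put
$$m_0=\min\{n,\lfloor(1-\varepsilon)m\rfloor\},\quad \ell=\ln(m_0k),\quad K=\nu=\lceil\ell^{1/3}\rceil,\quad P=2\nu^2.$$
Note that $\ell\to\infty$. Take a fixed mixer and a depth $d=O(\ell)$ with $N^d\ge m_0$ and $R^d\ge k$. These are chosen in Appendix C.

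**Pollers and trees.** Divide the sensors among $m_0$ gateways, called *pollers*, so that each has between $1$ and $\omega=\lceil n/m_0\rceil$ sensors. Make the pollers the leaves of $n'=\lceil m_0/\nu^5\rceil$ collection trees. Make the monitors the leaves of $k'=\lceil k/\nu^5\rceil$ distribution trees. All these trees have depth five and at most $\nu$ children per node. Each collection root has its own input bundle.

**Mixing network.** Number the input bundles $0\le a<n'$ and the distribution trees $0\le b<k'$. Stage $s\in\{1,\dots,d\}$ has one mixer for each distinct label
$$\left(\lfloor a/N^s\rfloor,\ \lfloor b/R^{d-s+1}\rfloor\right).\tag{6}$$
Input bundle $a$ feeds the first-stage mixer $(\lfloor a/N\rfloor,0)$. Output $e\in\{0,\dots,R-1\}$ of mixer $(\alpha,\beta)$ is input $\alpha\bmod N$ of the next-stage mixer $(\lfloor\alpha/N\rfloor,\beta R+e)$. At stage $d$, it feeds distribution tree $\beta R+e$ instead. Outputs without a destination are unused. The labels (6) trace a path from every $a$ to every $b$.

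**Timetable.** A *slot* has length $\nu$, and a *phase* consists of $\nu$ slots. Round $r\ge0$ is as follows, with times measured from $rP$.

1. Beginning at time $P$, the five levels of each collection tree transmit upward in five consecutive phases. Siblings use distinct fixed slots. In a sixth phase the root transmits to the members of its input bundle, one per slot.
2. Beginning $P-\nu$ before its own slot, each poller makes a batch of $q=\lfloor(P-\nu^{3/2})/\mu_1\rfloor$ back-to-back polls. It polls positions $rq+1,\dots,rq+q$ in the cyclic order of its sensors.
3. The mixers of stage $s$ begin their runs at $P+6\nu^2+(s-1)\sigma$.
4. At $P+6\nu^2+d\sigma$ a new phase begins. In its first slot, one member of each final output bundle transmits to the corresponding distribution root. Five more phases carry the data down to the monitors, with one slot per child.

The round is due to end at $T_{\rm end}=14\nu^2+d\sigma$. Different rounds overlap in a pipeline.

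A *job* is a batch, a mixer run, or a single slotted transmission. A job is skipped if a node that it needs is busy or missing when it is due to start. A poller counts as busy throughout its batch. A mixer needs only its own gateways, and treats any input bundle that is missing or not entirely idle as absent.

## V. Evaluation and Conclusions

For constant $X$, we have $\mu\theta_p=\ln M_p$. For exponential $X$, we have $\mu\theta_p=M_p-1$. The table gives the limit of $\overline\Delta^*/(\mu\ln n)$ with $n$ gateways, for which the polling term is negligible.

| Sensors | Monitors | Constant $X$ | Exponential $X$ |
|---|---|---|---|
| $n$ | $1$ | $1/\ln2\approx1.44$ | $\approx0.63$ |
| $1$ | $n$ | $1/\ln2\approx1.44$ | $1$ |
| $n$ | $n$ | $1/\ln\varphi\approx2.08$ | $\approx1.33$ |

The exact entries follow from $2^{p-1}\le M_p\le1+2^{p-1}$, from $M_p\ge M_1=2$, and from (3) together with $M_2=\varphi^2$. The other two are numerical evaluations of $\sup_p(p-1)/(M_p-1)$ and $\sup_pp/(M_p-1)$.

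With constant times, collecting from $n$ sensors and broadcasting to $n$ monitors give the same leading age. With exponential times, collecting is faster, and it beats every tree by a factor of more than two. Theorem 1 also tells us how many gateways are worth deploying. With one monitor, the minimum age is asymptotic to $\Lambda(n,1)$ if and only if $m\ln n/n\to\infty$.

The result is a first-order one. For a single gateway it does not resolve the $\sqrt n$ correction studied in [1]. Our mixers have large constants, so the policy establishes the limit and is not tuned for small networks. Restricted connectivity, interference between disjoint pairs, and the case $k>m$ are not covered by Theorem 1.

## Appendix A. Proofs of the Lower Bounds

### Proof of Lemma 1

Write $\theta=\theta_p$. We first assign a positive coefficient $\gamma_v$ to each node. We require that, for every allowed transmission $v\to v'$ with duration $Y$ and all $a,b\ge0$,
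$$E[e^{-\theta Y}]\left(\gamma_va^p+\gamma_{v'}(a+b)^p\right)\le\gamma_va^p+\gamma_{v'}b^p.\tag{7}$$
Give every gateway the coefficient $1$. Then (7) holds between gateways by (1) and (2).

For $i\in\{0,1\}$ let $\rho_i=E[e^{-\theta X_i}]$. Since $\rho_i<1$, there is a finite $C_i>0$ with $\rho_i(a+b)^p\le C_ia^p+b^p$ for all $a,b\ge0$. Give sensors the coefficient $\gamma_1=C_1/(1-\rho_1)$ and monitors the coefficient $\gamma_0=(1-\rho_0)/C_0$. Substitution verifies (7) for the other two kinds of transmission. If the three distributions coincide, take all coefficients equal to $1$ instead.

Let $u=t-T>0$, and call an update *recent* if its stamp is at least $u$. Fix $\delta>0$. Attach to each node a weight $w_v$ and a release time $r_v$. Initially $r_v=u$, sensors have weight $1$, and all other nodes have weight $0$. Call a monitor *saturated* when $w_v\ge\delta n$ and $r_v\le t$.

Go through the transmissions in order of their starting times. Ignore those that start outside $[u,t]$ and those addressed to a saturated monitor. For any other transmission $v\to v'$, with start $s$ and duration $Y$, set
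$$w_{v'}\leftarrow w_v+w_{v'},\qquad r_v\leftarrow s+Y,\qquad r_{v'}\leftarrow s+Y.$$
Consider
$$\Phi=\sum_v\gamma_vw_v^p\,e^{-\theta(r_v-u)}.$$
Whether transmission $j$ is ignored is determined by $\mathcal H_j$. If it is not ignored, then $s\ge r_v,r_{v'}$ before the update, because both endpoints are idle. By (7), $\Phi$ is therefore a nonnegative supermartingale. It starts at $\gamma_1n$ and is eventually constant. By Fatou's lemma, its final value has mean at most $\gamma_1n$.

No transmission that starts before $u$ carries a recent update. By induction, $w_v$ bounds the number of sensors from which $v$ holds recent updates after its last counted transmission. Hence a monitor that holds recent updates from at least $\delta n$ sensors at time $t$ becomes saturated, and it then stays saturated.

Each saturated monitor contributes at least $\gamma_0(\delta n)^pe^{-\theta T}$ to the final value of $\Phi$. It follows that
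$$\Pr[\Delta(t)\le T]\le\delta+\frac{\gamma_1}{\gamma_0}\,\frac{e^{\theta T}}{\delta^pn^{p-1}k}=\delta+\frac{\gamma_1}{\gamma_0}\,\delta^{-p}e^{-\theta(T_p-T)}.$$
Choose $\delta=e^{-\theta(T_p-T)/(p+1)}$. This proves the lemma with $\Gamma_p=1+\gamma_1/\gamma_0$. ∎

### Proof of Theorem 2

For $t>T_p$, integrating Lemma 1 over $T\in[0,T_p]$ gives
$$E[\Delta(t)]\ge T_p-\Gamma_p\,\frac{p+1}{\theta_p}.\tag{8}$$
With $\Gamma_p=2$, (3) bounds the subtracted term by $4\mu/\ln\varphi<10\mu$. Average over $t$ and take the supremum over $p$. ∎

### Proof of the lower bound in Theorem 1

It suffices to treat subsequences on which $(\ln n,\ln k)/\ln(nk)$ converges. Write $\Lambda=\Lambda(n,k)$, which tends to infinity by (4). Fix $\varepsilon\in(0,1/2)$. By continuity of $\lambda$, some fixed $p$ has $T_p\ge(1-\varepsilon)\Lambda$ eventually. Put $T=(1-2\varepsilon)\Lambda$. Lemma 1 gives $\Pr[\Delta(t)\le T]\le\eta$ for all $t>T$, where $\eta\to0$ uniformly over policies.

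We use Lorden's inequality [13] in the following form. For partial sums $0=W_0,W_1,\dots$ of independent copies of $X_1$,
$$E\,\#\{j\ge0:W_j\le s\}\le s/\mu_1+\kappa,\qquad\kappa=E[X_1^2]/\mu_1^2.$$
The polls of one gateway do not overlap, and each is chosen before its duration is drawn. So the right side also bounds the expected number of polls that a gateway starts in a fixed interval of length $s$.

If $T<\Delta_{ij}(t)\le T+s<t$, then a poll of sensor $i$ started in $[t-T-s,t-T)$. Therefore
$$\Pr[\Delta(t)>T+s]\ge1-\eta-\frac mn\left(\frac s{\mu_1}+\kappa\right).$$
Integrate the tail of $\Delta(t)$ over $[0,T+n\mu_1/m]$. For all large $t$,
$$E[\Delta(t)]\ge(1-\eta)T+\frac{n\mu_1}m\left(\frac12-\eta\right)-\kappa\mu_1.$$
Since $\Lambda\to\infty$, $\eta\to0$ and $\varepsilon$ is arbitrary, the lower bound follows. ∎

## Appendix B. Proof of Lemma 2

We first show that the inequalities indexed by $p$ are the only obstacles to finding a good design.

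**Lemma 3.** *If $x,y\ge0$ and $z>\lambda(x,y)$, there is a design with $\tau>0$, $\ln N_D>x\tau/z$ and $\ln R_D>y\tau/z$.*

*Proof.* For $p\ge1$ let
$$B_L=\max_{l_0+l_1+l_2=L}\binom{l_1+l_2}{l_1}^{p-1}\binom{l_0+l_1}{l_1}.$$
Choose a maximizer in (1) with $a^p+b^p=1$. Two binomial expansions give
$$\begin{aligned}M_p^L&=\sum_{j=0}^L\binom Lja^{p(L-j)}\left(\sum_{i=0}^j\binom jia^{j-i}b^i\right)^p\\&\le(L+1)^{p+1}\max_{i\le j}\binom Lj\binom ji^pa^{p(L-i)}b^{pi}.\end{aligned}$$
Now $\binom Lj\binom ji=\binom Li\binom{L-i}{j-i}$ and $\binom Lia^{p(L-i)}b^{pi}\le1$. Taking $(l_0,l_1,l_2)=(L-j,j-i,i)$, we obtain
$$M_p^L\le(L+1)^{p+1}B_L.\tag{9}$$

Let $\mathcal C\subset\mathbb R^3$ be the closure of the set of $(x',y',z')$ such that
$$x'\le c\ln N_D,\qquad y'\le c\ln R_D,\qquad z'\ge c\tau$$
for some design $D$ and some $c>0$.

Designs can be added coordinatewise. By Vandermonde's identity and independence, $N_{D+D'}\ge N_DN_{D'}$ and $R_{D+D'}\ge R_DR_{D'}$. Approximating the multipliers $c$ by rationals shows that $\mathcal C$ is a closed convex cone. The zero design shows that it contains $(-1,0,0)$, $(0,-1,0)$ and $(0,0,1)$. Also, Markov's inequality gives
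$$R_D\le2^Le^{\theta_1\tau}\left(E[e^{-\theta_1X}]\right)^L=e^{\theta_1\tau},$$
so $y'\le\theta_1z'$ on $\mathcal C$.

We claim that $(x,y,z)\in\mathcal C$ whenever $x,y\ge0$ and $z\ge\lambda(x,y)$. Suppose not. Separation gives $\alpha,\beta,\theta$ with $\alpha x'+\beta y'\le\theta z'$ on $\mathcal C$ and $\alpha x+\beta y>\theta z$. The three vectors above force $\alpha,\beta,\theta\ge0$. By adding a small multiple of $y'\le\theta_1z'$, we may assume $\beta>0$. Normalize $\beta=1$ and put $p=\alpha+1$.

Every design then satisfies $N_D^{p-1}R_D\le e^{\theta\tau}$. Thus $B_L\Pr[S_L\le\tau]\le e^{\theta\tau}$ for all $L$ and all $\tau\ge0$. For $\theta'>\theta$,
$$\left(E[e^{-\theta'X}]\right)^L=\int_0^\infty\theta'e^{-\theta'\tau}\Pr[S_L\le\tau]\,d\tau\le\frac{\theta'}{(\theta'-\theta)B_L}.$$
Use (9), take $L$th roots and let $L\to\infty$. We get $M_pE[e^{-\theta'X}]\le1$, so $\theta'\ge\theta_p$. Hence $\theta\ge\theta_p$, and $(p-1)x+y>\theta_pz$. This contradicts $z\ge\lambda(x,y)$ and proves the claim.

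If $z>\lambda(x,y)$, the claim and continuity give $(x+\xi,y+\xi,z-\xi)\in\mathcal C$ for small $\xi>0$. So some $D$ and $c$ satisfy $c\ln N_D>x$, $c\ln R_D>y$ and $c\tau<z$. Increase $\tau$ to $z/c$, which cannot decrease $R_D$. ∎

*Proof of Lemma 2.* Multiply the design of Lemma 3 by a large integer, and call the result $D$. Under this scaling $L$ and $\tau$ grow linearly, while $\ln N_D$ and $\ln R_D$ grow at least proportionally. The strict inequalities in Lemma 3 absorb the losses in (5). Thus $N,R\ge1$, $\ln N\ge x\sigma/z$ and $\ln R\ge y\sigma/z$. From now on $D$ is fixed and $K\to\infty$.

*Coloring.* Color the entries independently and uniformly. Each exit contains $N_D\ge10LN$ entries, and $N\le2^L$. So some exit misses some color with probability at most $4^Le^{-10L}$.

Each color is used a binomial number of times, with mean $V_{\rm in}/N\ge10L$. By the Chernoff bound, some color exceeds twice this mean with probability at most $2^Le^{-10L/3}$. The two probabilities sum to less than one, so the required coloring exists.

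The pools of one color need at most $2V_{\rm in}K'/N\le K/4$ gateways. The mixer owns at most $2NK+2^LK'$ gateways, including spares, and has $NK+L2^{L-1}K'$ potential transmissions. Both numbers are $O(K)$.

*Information.* We claim that a gateway of pool $V$ that has finished step $h$ has been reached from every pool $U\subseteq V$ with $V\setminus U\subseteq\{1,\dots,h\}$. This is trivial for $h=0$. If $h\notin V\setminus U$, apply the induction hypothesis to the gateway itself. Otherwise apply it to the gateway's step-$h$ sender, which lies in pool $V\setminus\{h\}$. Consequently, a gateway of an exit pool that has finished step $L$ has been reached from every input bundle.

*Timing.* Each initial transmission ends within $2\mu$ with probability at least $1/2$. By Hoeffding's inequality, the run stops at its first instruction with probability at most $Ne^{-K/8}$.

Measure time from $t_0+2\mu$. Assign independent durations in advance to the potential transmissions $(h,U,g)$. We may disregard the cutoff, since it does not affect completions by time $\tau$. Let $G_h(t)=\Pr[S_h\le t]$ and $\xi=\chi/(4L)$. Let $J_{V,h}(t)$ count the gateways of pool $V$ that have finished step $h$ by time $t$. We show by induction that, except with probability $h2^L\xi^{-1}e^{-2\xi^2K'}$,
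$$J_{V,h}(t)\ge K'\left(G_h(t)-2h\xi\right)\quad\text{for all }V\text{ and all real }t.\tag{10}$$

This holds for $h=0$. Condition on durations in steps $1,\dots,h-1$ for which (10) holds at $h-1$. These determine the starting times $s_1,\dots,s_{K'}$ of the step-$h$ transmissions between $U$ and $U\cup\{h\}$. By the pairing rule,
$$\#\{g:s_g\le t\}=\min\{J_{U,h-1}(t),J_{U\cup\{h\},h-1}(t)\}\ge K'\left(G_{h-1}(t)-2(h-1)\xi\right).$$
The number completed by time $t$ is a sum of $K'$ independent indicators. Its mean is
$$E_X\,\#\{g:s_g\le t-X\}\ge K'\left(G_h(t)-2(h-1)\xi\right).$$
By Hoeffding's inequality, it falls more than $\xi K'$ below its mean with probability at most $e^{-2\xi^2K'}$.

Apply this to every $U$ at the times $\min\{t:G_h(t)\ge i\xi\}$, for integers $1\le i<1/\xi$. Monotonicity extends the bound to all $t$ at a further loss of $\xi K'$. This proves (10).

At $h=L$ and $t=\tau$, each exit pool has at least $K'\chi/2$ finishers. Counting pairs of an entry and an exit containing it gives $V_{\rm out}N_D=V_{\rm in}\binom{l_0+l_1}{l_1}$. For large $K$ we have $K'\ge KN/(16V_{\rm in})$, and also $N\ge N_D/(20L)$. The total number of finishers in exit pools is therefore at least
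$$\frac{V_{\rm out}K'\chi}2\ge\frac{KNR_D}{32N_D}\ge\frac{KR_D}{640L}\ge KR.$$
So the run succeeds except with probability exponentially small in $K$. ∎

## Appendix C. Proof of the Upper Bound in Theorem 1

One long transmission can spoil many rounds. The next lemma controls this using only second moments.

**Lemma 4.** *Let $Z_0,Z_1,\dots$ be iid nonnegative integers with $E[Z_0^2]\le\zeta<1$. Call $r$ bad if $u+Z_u>r$ for some $0\le u\le r$. For a fixed sequence $r_1>\dots>r_J\ge0$, let $B$ be the length of its longest initial segment of bad terms. Then $E[B]\le\zeta/(1-\zeta)$.*

*Proof.* Use induction on $J$, the empty case being trivial. For $u\le r_1$, let $B_u$ be the corresponding count for the subsequence of terms smaller than $u$. That subsequence is shorter, and $B_u$ is independent of $Z_u$. We have
$$B\le\sum_{u=0}^{r_1}\mathbf 1\{Z_u>r_1-u\}\,(r_1-u+1+B_u).$$
Taking expectations,
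$$E[B]\le E\left[\frac{Z_0(Z_0+1)}2\right]+E[Z_0]\frac\zeta{1-\zeta}\le\zeta+\frac{\zeta^2}{1-\zeta}=\frac\zeta{1-\zeta}.\qquad∎$$

By passing to subsequences, it suffices to treat $m\to\infty$ and constant $m$. We begin with $m\to\infty$ and the policy of Section IV-B.

**Choice of mixer.** Fix $\varepsilon$. On a further subsequence, $(\ln m_0,\ln k)/\ell\to(x_0,y_0)$. Apply Lemma 2 with
$$x=x_0+\varepsilon,\qquad y=y_0+\varepsilon,\qquad z=\lambda(x,y)+\varepsilon,$$
and put $d=\lceil z\ell/\sigma\rceil$. Eventually $N^d\ge e^{x\ell}\ge m_0$ and $R^d\ge e^{y\ell}\ge k$. Also $d=O(\nu^3)$. Since $\lambda$ is Lipschitz and $\ell\le\theta_2\Lambda(m_0,k)\le\theta_2\Lambda(n,k)$,
$$d\sigma\le(1+C'\varepsilon+o(1))\,\Lambda(n,k),\tag{11}$$
where $C'$ depends only on the distribution of $X$. Other implied constants below may depend on $\varepsilon$ and on the mixer.

**Number of gateways.** Since $N^d\ge n'$ and $R^d\ge k'$, the number of mixers at stage $s$ is at most
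$$\left(\frac{n'}{N^s}+1\right)\left(\frac{k'}{R^{d-s+1}}+1\right)\le(n')^{1-s/d}(k')^{(s-1)/d}+n'+k'+1\le4\max(n',k').$$
The mixers, input bundles and internal tree nodes therefore use
$$O\left(\nu^4(n'+k')\right)=O\left(\frac{m_0+k}\nu+\nu^4\right)=o(m)$$
gateways, where we used $m_0,k\le m$. Eventually they fit among the at least $\varepsilon m$ gateways that are not pollers.

**Overruns.** Give a batch the *allowance* $P-\nu$, a slotted transmission the allowance $\nu$, and each transmission of a mixer run the allowance $\nu^2$. Assume $\nu^2\ge\sigma$.

If allowances are respected, the work of any gateway or monitor in one round lies in a window of length $P$:

- For a poller, the window is its batch allowance followed by its slot.
- For another tree node or a member of an input bundle, it is two consecutive phases.
- For a mixer's own gateways, it begins with the run and includes the transmissions out of the output bundles.

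Each window shifts by $P$ from one round to the next. Thus jobs that respect their allowances never conflict.

Draw the durations of all potential transmissions in advance, independently. The policy does not see them early, so its law is unchanged.

Fix a sensor $i$ and a monitor $j$. Their *route* consists of the poller of $i$, its ancestors, their input bundle, all gateways of the $d$ mixers in (6), and the distribution path down to $j$. Call a job *relevant* if it can involve a node of the route. Each round has one relevant batch, $O(\nu)$ relevant slotted transmissions and $O(d)$ relevant mixer runs. The runs are those of the route's mixers and their immediate successors. They have $O(\nu^4)$ potential transmissions in total.

Let $Z_r$ be the maximum of $0$ and the following numbers, taken over the relevant jobs of round $r$, whether or not they are launched:

- $1+\lceil Y/P\rceil$, for each batch, slotted transmission or potential mixer transmission whose duration $Y$ exceeds its allowance;
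- $1$, for each mixer run whose durations would make it fail.

The $Z_r$ are iid. To bound $E[Z_r^2]$, add the squares of these numbers and use $(1+\lceil Y/P\rceil)^2\le8+2Y^2/P^2$.

- Slotted transmissions contribute $O(\nu)\cdot O(\nu^{-2})$, by the finite second moments.
- Mixer transmissions contribute at most $O(\nu^4)\cdot9\nu^{-4}E[X^2\mathbf 1\{X>\nu^2\}]=o(1)$.
- Mixer failures contribute $O(\nu^3e^{-c\nu})$.
- The batch duration $Y$ has mean at most $P-\nu^{3/2}$ and variance $O(\nu^2)$. By Chebyshev's inequality it overruns with probability $O(1/\nu)$. Since $Y^2/P^2\le2+2(Y-E[Y])^2/P^2$, it contributes $O(1/\nu)$.

Hence $E[Z_r^2]\le\zeta$ for some $\zeta\to0$ that does not depend on $(i,j)$.

An overrun in round $u$ starts inside the round-$u$ windows of the gateways and monitors involved. It therefore ends before their windows in round $u+Z_u$ begin. If round $r$ is not bad in the sense of Lemma 4, earlier jobs have released all route nodes in time. Moreover $Z_r=0$, so no job along the route is skipped, all meet their allowances, and all mixers on the route succeed. If sensor $i$ is in the batch of such a round, monitor $j$ holds an update from $i$ stamped at least $rP$ by time $rP+T_{\rm end}$.

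**Average age.** The rounds whose batch contains $i$ are at most $g=\lceil\omega/q\rceil$ apart, and the first has index less than $g$. At a large time $t$, list those with $rP+T_{\rm end}\le t$ as $r_1>r_2>\cdots$, and define $B$ as in Lemma 4. Then
$$\Delta_{ij}(t)\le t-r_1P+BgP.$$
This also holds if every listed round is bad, since then $r_1\le Bg$ and $\Delta_{ij}(t)\le t$.

The long-run average of $t-T_{\rm end}-r_1P$ is at most $gP/2$. By Lemma 4,
$$\overline\Delta^{\pi}\le T_{\rm end}+gP\left(\frac12+\frac\zeta{1-\zeta}\right)\le d\sigma+(1+o(1))\frac{\omega\mu_1}2+O(\nu^2),\tag{12}$$
where we used $P/q\to\mu_1$.

Now $\nu^2=o(\ell)=o(\Lambda(n,k))$ and $\omega\le1+(1+o(1))n/((1-\varepsilon)m)$. Combining (11) and (12) and letting $\varepsilon\downarrow0$ proves the upper bound when $m\to\infty$.

**Constant $m$.** Here $k\le m$ is bounded, so $n\to\infty$. Make every gateway a poller, with $\omega=\lceil n/m\rceil$ and $\nu=\lceil n^{1/3}\rceil$. Define $P$ and $q$ as before. In each round all pollers start their batches together, with allowance $P-mk\nu$. Then come $mk$ slots, one for each gateway–monitor pair. Use the same rule for skipping jobs.

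The estimates for batches and slotted transmissions again give $\zeta\to0$. The derivation of (12), now with $T_{\rm end}=P$, gives
$$\overline\Delta^{\pi}\le(1+o(1))\frac{n\mu_1}{2m}+O(n^{2/3}).$$
This completes the proof of Theorem 1. ∎

## Appendix D. Proof of Theorem 3

Fix $p>1$, and define $\theta'>0$ by $2^{p-1}E[e^{-\theta'X}]=1$. We repeat the proof of Lemma 1 with $\theta'$ in place of $\theta_p$ and with different weights.

Place one token at each sensor. Every counted transmission moves all tokens of the sender to the receiver. Let $w_v$ be the number of tokens at $v$.

In a tree, sensor $i$ and the nodes holding a recent update from it form an initial segment of the path from $i$ to the root. This segment grows exactly when its last node transmits, so token $i$ is always at that last node. Until saturation, the monitor's weight is therefore exactly the number of sensors from which it has received recent updates.

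A transmission now changes the weights $(a,b)$ to $(0,a+b)$. Since $(a+b)^p\le2^{p-1}(a^p+b^p)$, the supermartingale inequality holds between gateways. For the other two kinds of link, choose $\gamma_1$ and $\gamma_0$ as in Lemma 1, using $\theta'$. Removing the sender's weight only lowers the left side of (7).

The rest of that proof, and the integration leading to (8), give
$$\overline\Delta^{\pi}\ge\frac{(p-1)\ln n}{\theta'}-O(1),$$
where the constant depends only on $p$ and the distributions. As $p\downarrow1$, we have $(p-1)/\theta'\to\mu/\ln2$. This proves the first assertion.

The function $f(\theta)=-\ln E[e^{-\theta X}]$ is increasing and concave, with $f(0)=0$. So $\theta/f(\theta)$ is nondecreasing. Since $\theta_p\ge\theta_1$ and $M_p\ge2^{p-1}$,
$$\theta_p\ge\theta_1\frac{\ln M_p}{\ln2}\ge(p-1)\theta_1.$$
Hence $\lambda(1,0)\le1/\theta_1$. If $X$ is not constant, Jensen's inequality is strict and gives $\ln2=f(\theta_1)<\mu\theta_1$. Thus $\lambda(1,0)<\mu/\ln2$.

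Finally, if $m\ln n/n\to\infty$, Theorem 1 gives $\overline\Delta^*=(1+o(1))\lambda(1,0)\ln n$, and the last assertion follows. ∎
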